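\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AC}{\mathrm{AC}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Counting the Transformations for Exact Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A trained model can be made invariant by taking a weighted average of its outputs on transformed inputs.
The least number of transformations for which some real weights achieve this is called the averaging complexity, and for models of fixed degree its general upper and lower bounds differ quadratically.
We close this gap for rotations: polynomial models of degree $t$ on at least $t$ points of $\R^d$ require exactly $\Theta_t(\min\{1/\varepsilon,d^{2\lfloor t/2\rfloor}\})$ rotations at every error level $\varepsilon$, including $\varepsilon=0$.
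We also find the order for exact unitary, signed-permutation and gauge symmetry, and lower the upper bound for permutations from $d^{2t}$ to $d^{\lfloor 3t/2\rfloor}$.
\end{abstract}

\section{Introduction}
Many prediction tasks are unchanged when the input is rotated or its coordinates are relabeled.
A model trained without this constraint usually violates it.

One remedy is to average the model over the symmetry group at test time.
This needs only black-box access to the model, but the group may be very large or infinite.
In practice one evaluates a short list of transformations and combines the outputs linearly.

Tahmasebi and Weber~\cite{tw} formalized the cost of this procedure as the \emph{averaging complexity}.
It is the smallest number of transformations which, with suitable real weights, symmetrize every model in a given class.
For a finite group $G$, they proved that error $\varepsilon$ costs $O(\log|G|/\varepsilon)$, whereas exact symmetry costs $|G|$ for polynomial models of sufficiently high degree.
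For permutations of $d$ coordinates, their degree threshold is quadratic in $d$.

This leaves open the cost of exact symmetry at a fixed degree $t$.
For rotations of $\R^d$ and even $t$, a rank argument shows that order $d^t$ transformations are necessary, and Carath\'eodory's theorem shows that order $d^{2t}$ are sufficient.
The same gap appears for weighted unitary designs~\cite{roy} and for $t$-wise uniform permutations~\cite{alonlovett}.
We prove that, for rotations and several other groups, the lower bound gives the true order of the averaging complexity.
Our results are the following.
\begin{itemize}
\item For the special orthogonal, orthogonal, unitary and signed-permutation groups, exact symmetry costs $\Theta_t(d^{2\lfloor t/2\rfloor})$ (Theorem~\ref{thm:exact}). Random rotations need $\Omega_t(d^{2t})$, even with optimal weights (Proposition~\ref{prop:random}).
\item For rotations, the cost at every error level $\varepsilon\in[0,1]$ is $\Theta_t(\min\{1/\varepsilon,d^{2\lfloor t/2\rfloor}\})$ (Theorem~\ref{thm:all}).
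\item For a compact group acting independently at $N$ sites, exact symmetry costs order $N^{\lfloor t/2\rfloor}$ (Theorem~\ref{thm:gauge}).
\item For permutations, $O_t(d^{\lfloor 3t/2\rfloor})$ transformations suffice (Theorem~\ref{thm:perm}). In this case we do not reach the lower bound $\Omega_t(d^t)$.
\end{itemize}
Our exact schemes use negative weights, as the definition in~\cite{tw} permits.

\section{Preliminaries}
We write $[d]=\{1,\dots,d\}$ and $(N)_v=N(N-1)\cdots(N-v+1)$.
Throughout, $t\ge2$ is the degree and $r=\lfloor t/2\rfloor$.
Subscripts on $O$, $\Omega$ and $\Theta$ list the parameters on which the constants depend.

\subsection{Problem formulation}
Let $G$ be a compact group of $d\times d$ orthogonal matrices, acting on inputs $X\in\R^{d\times n}$ by left multiplication.
For the unitary group the inputs lie in $\mathbb{C}^{d\times n}$.
Let $\mathcal F_t$ be the space of real polynomials of degree at most $t$ in the real coordinates of $X$, with the $L^2$ norm of the standard Gaussian measure.

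\begin{definition}[Averaging complexity~\cite{tw}]
A scheme is a finitely supported function $w:G\to\R$ with $\sum_gw_g=1$.
Its size is the cardinality of its support.
With $dg$ the Haar probability measure, put
\[
A_wf(X)=\sum_gw_gf(g^{-1}X),\qquad Pf(X)=\int_Gf(g^{-1}X)\,dg,
\]
and let $\err(w)=\|A_w-P\|^2$, in the operator norm on $\mathcal F_t$.
The averaging complexity $\AC(G,t,\varepsilon)$ is the least size of a scheme with $\err(w)\le\varepsilon$.
\end{definition}

We have $A_wP=PA_w=P$.
Hence $\err(w)\le\varepsilon$ means that $\|A_wf-Pf\|^2\le\varepsilon\|f-Pf\|^2$ for all $f\in\mathcal F_t$, which is the weak approximate symmetry of~\cite{tw}.
Likewise, $\err(w)=0$ means that every $A_wf$ is invariant.
Decomposing the complexification of $\mathcal F_t$ gives
\begin{equation}\label{eq:irreps}
\err(w)=\max_\tau\Big\|\sum_gw_g\tau(g)\Big\|^2,
\end{equation}
where $\tau$ ranges over the nontrivial irreducible unitary representations that occur in it.

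\subsection{Signed designs}
By a polynomial on $G$ we mean a polynomial in the entries of $g$ and their complex conjugates.
A scheme is a \emph{signed $t$-design} if $\sum_gw_gp(g)=\int_Gp$ for every polynomial $p$ of degree at most $t$.

\begin{lemma}\label{lem:design}
Every signed $t$-design has $\err(w)=0$. If $n\ge t$, the converse holds.
\end{lemma}
\begin{proof}
Since $g^{-1}=g^*$, the function $g\mapsto f(g^{-1}X)$ is a polynomial of degree at most $t$.
For the converse, let the columns of $X$ be standard basis vectors, and let $f$ be a product of real coordinates taken from distinct columns.
This produces every monomial of degree at most $t$ in the real and imaginary parts of the entries of $g$, up to sign. \qed
\end{proof}

We use Carath\'eodory's theorem in the following standard form.

\begin{lemma}\label{lem:cara}
Let $\mathcal V$ be a $D$-dimensional space of continuous real functions on a compact set, containing the constants.
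Every probability measure on the set agrees on $\mathcal V$ with a probability measure that has at most $D$ atoms.
\end{lemma}

Applied to $G$ itself, the lemma gives $\AC(G,t,0)=O_t(d^{2t})$. This is the bound to be improved.

\section{Theoretical results for the averaging complexity}
We begin with lower bounds and then construct schemes for each family of groups.

\subsection{Lower bounds for weighted averaging}
The squared error of a weighted average is a quadratic form in the weights~\cite{perrone,kimura}.
We bound such a form by Welch's comparison of trace and rank~\cite{welch}, which does not require positive weights.

\begin{theorem}\label{thm:lower}
Let $d\ge t+2$ and $n\ge t$, and suppose that $G$ contains all even permutation matrices.
Let $\beta$ be the number of partitions of a set with $2r$ elements. Then
\[
\AC(G,t,\varepsilon)\ge\frac{1}{\varepsilon+\beta d^{-2r}}.
\]
\end{theorem}
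\begin{proof}
Let $w$ have size $m$ and error at most $\varepsilon$.
Put $\rho(g)=g^{\otimes r}\otimes\bar g^{\otimes r}$, $T=\sum_gw_g\rho(g)$ and $\Pi=\int_G\rho$.
The alternating group is $(d-2)$-transitive, so it has $\beta$ orbits on $[d]^{2r}$.
Thus the orthogonal projection $\Pi$ has rank at most $\beta$.

The representation $\rho$ occurs in the complexification of $\mathcal F_t$, as the forms that are linear in $r$ columns and conjugate-linear in $r$ others.
Hence $\|T-\Pi\|^2\le\varepsilon$.
Since $T\Pi=\Pi T=\Pi$,
\[
\sum_{g,h}w_gw_h|\tr(g^*h)|^{2r}=\|T\|_F^2=\|\Pi\|_F^2+\|T-\Pi\|_F^2\le\beta+\varepsilon d^{2r}.
\]
The left side also equals $\|M\|_F^2$, where $M=\sum_gw_gv_gv_g^*$ and $v_g=\operatorname{vec}(g)^{\otimes r}$.
The matrix $M$ is Hermitian, with trace $d^r$ and rank at most $m$.
Cauchy--Schwarz on its eigenvalues gives $d^{2r}\le m\|M\|_F^2$, and the claim follows. \qed
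\end{proof}

Optimizing the weights of a random list cannot attain this bound at $\varepsilon=0$.

\begin{proposition}\label{prop:random}
Let $g_1,\dots,g_m$ be independent Haar elements of $SO(d)$, with $m<\binom{\lfloor d/2\rfloor^2+t}{t}$.
Almost surely, they support no signed $t$-design.
\end{proposition}
\begin{proof}
Let $\mathcal V$ be the space of real polynomial functions of degree at most $t$ on $SO(d)$.
Every square contraction of order $\lfloor d/2\rfloor$ is the upper left block of a rotation, so $\dim\mathcal V\ge m+1$.
A nonzero analytic function on a connected manifold vanishes only on a null set.
Therefore evaluations at $m+1$ independent Haar elements are almost surely linearly independent in $\mathcal V^*$.
The same fact, applied to a Gram determinant, shows that the Haar functional lies in the span of $m$ random evaluations with probability zero or one.
In the second case it lies in the span of every $m$ out of $m+1$ independent evaluations, so it is zero.
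This contradicts $\int1=1$. \qed
\end{proof}

\subsection{Extrapolation in the dimension}
Our construction recovers the average over a large group from averages over subgroups that move a bounded number of coordinates.

\begin{definition}[Rational tower]
A sequence of compact groups $G_N\subset U(N)$ is a rational tower if the following hold.
\begin{enumerate}
\item[(a)] Signed permutation matrices normalize $G_N$.
\item[(b)] If $g\in G_N$, then $\operatorname{diag}(g,1)\in G_{N+1}$.
\item[(c)] For each $s$ there is a real polynomial $Q_s$, nonzero at all integers $N>s$, with this property: for every monomial $p$ of degree at most $s$ whose indices lie in $[s]$, the quantity $Q_s(N)\int_{G_N}p$ is a polynomial in $N$ for $N>s$.
\end{enumerate}
\end{definition}

The polynomial in (c) has degree at most $\deg Q_s$, because $|\int p|\le1$.
Let $B_N$ denote the group of signed permutation matrices.

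\begin{lemma}\label{lem:tower}
The sequences $O(N)$, $SO(N)$, $U(N)$ and $B_N$ are rational towers.
\end{lemma}
\begin{proof}
Only (c) needs an argument. For $O(N)$ and $U(N)$ it is the Weingarten calculus~\cite{collinssniady}, which we recall.

On $O(N)$, moments of odd degree vanish.
The matrix $\int g^{\otimes2q}\,dg$ is the orthogonal projection onto the invariant tensors.
By the first fundamental theorem~\cite{weyl}, these are spanned by the tensors $\delta_\pi$, where $\pi$ is a pairing of $[2q]$ and $\delta_\pi(i_1,\dots,i_{2q})$ indicates that paired indices are equal.
For $N\ge q$ they are linearly independent, as one sees by giving each pair its own index.
The entries of their Gram matrix $\Gamma_q(N)$ are fixed powers of $N$.
The $(i,j)$ entry of the projection is $\sum_{\pi,\sigma}\delta_\pi(i)\,(\Gamma_q(N)^{-1})_{\pi\sigma}\,\delta_\sigma(j)$.
By Cramer's rule we may take $Q_s=\prod_{1\le q\le s/2}\det\Gamma_q$.

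On $U(N)$, a moment vanishes unless it has equally many conjugated and unconjugated entries.
The same argument then applies with the pairings that match the two kinds of positions.

If $N>s$, a monomial of degree at most $s$ misses some row.
Negating that row exchanges the two components of $O(N)$.
So the monomial has the same mean on both components, which settles $SO(N)$.

On $B_N$, a monomial with $u$ distinct entries has mean $1/(N)_u$ if these entries lie in distinct rows and columns and all exponents are even.
Otherwise its mean is zero. We take $Q_s(N)=(N)_s$. \qed
\end{proof}

For $A\subset[d]$, let $G_A$ be the copy of $G_{|A|}$ that acts on the coordinates in $A$ and fixes the others.
By (a) and (b), it is a well-defined subgroup of $G_d$.

\begin{theorem}[Extrapolation formula]\label{thm:extra}
Let $(G_N)$ be a rational tower, let $L=2s+1+\deg Q_s$, and let $d\ge L$. For $s<N\le L$ put
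\[
\lambda_N=\frac{Q_s(N)}{Q_s(d)}\prod_{\substack{s<N'\le L\\N'\ne N}}\frac{d-N'}{N-N'}.
\]
Then every polynomial $p$ of degree at most $s$ satisfies
\begin{equation}\label{eq:extra}
\int_{G_d}p=\sum_{N=s+1}^L\lambda_N\,\E_{|A|=N}\int_{G_A}p,
\end{equation}
where $A$ is a uniformly random $N$-subset of $[d]$.
Moreover, on $N$-subsets the function $A\mapsto\int_{G_A}p$ is a linear combination of the indicators $\mathbf 1[J\subset A]$ with $|J|\le s$.
\end{theorem}
\begin{proof}
By linearity, we may assume that $p$ is a monomial of degree $q\le s$ in the entries of $g-I$ and their conjugates.
It has $2q$ index slots. Let $J$ be the set of indices that fill them.
If $J\not\subset A$, then $p$ vanishes on $G_A$.

Suppose that some index fills an odd number of slots.
Conjugation by the sign change of that coordinate preserves the Haar measure of every $G_A$ and negates $p$.
All integrals in the statement are then zero.

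Otherwise each index fills at least two slots, so $v=|J|\le s$. By (a),
\[
\int_{G_A}p=\mathbf 1[J\subset A]\,\mu(|A|),
\]
where $\mu(N)$ is the integral over $G_N$ of the monomial obtained by relabeling $J$ as $[v]$.
This proves the last assertion.
Expanding the factors of $p$ and using (c), we see that $Q_s(N)\mu(N)$ is a polynomial of degree at most $\deg Q_s$ for $N>s$.
Consequently, for $s<N\le d$,
\[
Q_s(N)\,\E_{|A|=N}\int_{G_A}p=\frac{(N)_v}{(d)_v}\,Q_s(N)\mu(N)
\]
is a polynomial in $N$ of degree at most $s+\deg Q_s=L-s-1$.
Its value at $N=d$ is $Q_s(d)\int_{G_d}p$.
Lagrange interpolation at the $L-s$ nodes $s+1,\dots,L$ gives~\eqref{eq:extra}. \qed
\end{proof}

\subsection{Removal of the redundant subgroups}
Formula~\eqref{eq:extra} involves order $d^L$ subgroups.
However, their averages span a space of dimension only $O_s(d^s)$, so almost all of them can be removed.

\begin{theorem}[Exact symmetry]\label{thm:exact}
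Let $G$ be $SO(d)$, $O(d)$, $U(d)$ or $B_d$, with $d\ge t+2$ and $n\ge t$. Then
\[
\AC(G,t,0)=\Theta_t\big(d^{2\lfloor t/2\rfloor}\big).
\]
The upper bound holds for every $n$, with a scheme that does not depend on $n$.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}.
For the upper bound we first construct a signed $s$-design with $s=2r$.
If $d<L$, Lemma~\ref{lem:cara} gives one of size $O_t(1)$. Assume that $d\ge L$.

For each $N$ in~\eqref{eq:extra}, apply Lemma~\ref{lem:cara} to the set of $N$-subsets and the span of the functions $\mathbf 1[J\subset A]$, $|J|\le s$.
By Theorem~\ref{thm:extra}, this replaces $\E_{|A|=N}$ by a weighted sum over at most $\sum_{v\le s}\binom dv$ subsets, simultaneously for all $p$.
For each remaining $A$, apply Lemma~\ref{lem:cara} to $G_A$, whose elements have at most $2L^2$ nonconstant real coordinates.
We obtain a signed $s$-design of size at most
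\begin{equation}\label{eq:size}
L\binom{2L^2+s}{s}\sum_{v\le s}\binom dv=O_t(d^s).
\end{equation}
Its weights sum to one because it integrates constants correctly.
For even $t$, Lemma~\ref{lem:design} completes the proof.

Now let $t=s+1$.
Partition $[d]$ into the blocks $\{1\},\dots,\{t+1\},\{t+2,\dots,d\}$.
Let $K\subset G$ consist of the diagonal sign matrices of determinant one that are constant on each block.
Left multiplication by $K$ multiplies each monomial in the entries of $g$ and $\bar g$ by a character of $K$.

Consider a monomial of odd degree at most $t$.
Some block contains an odd number of its row indices, counted with multiplicity, and some singleton block contains none.
Negate the first block, and also the second if the determinant requires it.
This negates the monomial, so its character is nontrivial.
Hence, if $\deg p\le t$, the polynomial $|K|^{-1}\sum_{k\in K}p(kg)$ has degree at most $s$ and the same integral as $p$.
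Replacing each point $g$ of the $s$-design by the points $kg$, with weights $w_g/|K|$, gives a signed $t$-design.
The size grows by a factor of at most $2^{t+2}$. \qed
\end{proof}

A unitary $k$-design is required to reproduce only $\int g^{\otimes k}\otimes\bar g^{\otimes k}\,dg$.
The proof of Theorem~\ref{thm:lower} with $t=2k$ uses no other moments.
Thus the smallest unitary $k$-design with real weights has size $\Theta_k(d^{2k})$.

\subsection{The cost at every error level}
We next combine exact schemes with random ones.
The Gaussian comparison below follows Pisier's treatment of quantum expanders~\cite{pisier}.
We include the proof because we need a bound that is uniform in both $m$ and $d$.

\begin{lemma}\label{lem:gauss}
Let $h_1,\dots,h_m$ be independent Haar elements of $O(d)$, and let $\Pi_q=\E h_1^{\otimes q}$. Then
$\E\|\sum_i(h_i^{\otimes q}-\Pi_q)\|=O_q(\sqrt m)$.
\end{lemma}
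\begin{proof}
Let $Z,Z_1,\dots,Z_m$ be independent $d\times d$ matrices with independent $N(0,1/d)$ entries.
Put $Y=Z^{\otimes q}$ and $S=\sum_i(Z_i^{\otimes q}-\E Y)$.
Each term of $\tr(SS^\top)^k$ is a product of $2k$ groups, and each group is a centered product of $q$ Gaussian entries.
By Wick's formula and inclusion--exclusion, its expectation is a sum over those pairings of the entries in which no group is paired entirely within itself.

Such a pairing links the groups into at most $k$ connected components.
It contributes only when the sample index $i$ is constant on each component, which leaves at most $m^k$ choices.
For each choice, it contributes the same amount as it does to $\E\tr(YY^\top)^k$.
All contributions to the latter are nonnegative. Therefore
\[
\E\|S\|^{2k}\le m^k\,\E\tr(YY^\top)^k\le m^kd^q\,\E\|Z\|^{2kq}.
\]
The bound $\Pr(\|Z\|>2+u)\le e^{-du^2/2}$~\cite{davidson} implies $(\E\|Z\|^j)^{1/j}\le2+O(\sqrt{j/d})$.
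Taking $k=d$ gives $\E\|S\|=O_q(\sqrt m)$.

In the polar decomposition $Z_i=h_iR_i$, the factor $h_i$ is Haar distributed and independent of $R_i$.
With $B=\E R_1^{\otimes q}$,
\[
\E[S\mid h_1,\dots,h_m]=\sum_i(h_i^{\otimes q}-\Pi_q)B.
\]
By Jensen's inequality, it suffices to prove $B\succeq e^{-3q/2}I$.

Let $\sigma$ list the singular values of $Z$ in uniformly random order.
Then $R_1$ has the law of $O\operatorname{diag}(\sigma)O^\top$, with $O$ an independent Haar matrix.
Each diagonal entry of $\E\operatorname{diag}(\sigma)^{\otimes q}$ is at least $\exp(q\,\E\log\sigma_1)$, again by Jensen's inequality.
Gram--Schmidt orthogonalization of $Z$ gives
\[
\E\log\sigma_1=\frac1d\,\E\log|\det Z|=\frac1{2d}\sum_{j=1}^d\E\log\frac{\chi_j^2}{d}\ge-\frac32.
\]
Here we used $\E\log(\chi_j^2/j)\ge\E\log\chi_1^2\ge-2$ and $d!\ge(d/e)^d$.
Averaging over $O$ proves the bound on $B$. \qed
\end{proof}

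\begin{theorem}[Averaging complexity of rotations]\label{thm:all}
Let $G$ be $SO(d)$ or $O(d)$, with $d\ge t+2$ and $n\ge t$. For all $\varepsilon\in[0,1]$, with $1/0=\infty$,
\[
\AC(G,t,\varepsilon)=\Theta_t\Big(\min\big\{1/\varepsilon,\ d^{2\lfloor t/2\rfloor}\big\}\Big).
\]
\end{theorem}
\begin{proof}
By Theorems~\ref{thm:lower} and~\ref{thm:exact}, it remains to find at most $m$ rotations with error $O_t(1/m)$.
Take $h_1,\dots,h_m$ as in Lemma~\ref{lem:gauss}, and let $J=\{i:\det h_i=1\}$.
For $q\le t$, the proof of Lemma~\ref{lem:tower} shows that $h^{\otimes q}$ has mean $\Pi_q$ on both components of $O(d)$.
Conditioning on $J$ and $(h_i)_{i\in J}$ and applying Jensen's inequality, we obtain
\[
\E\sum_{q=1}^t\Big\|\sum_{i\in J}(h_i^{\otimes q}-\Pi_q)\Big\|=O_t(\sqrt m).
\]
With probability at least $2/3$, this sum is at most three times its mean.
With probability at least $1/2$, we have $|J|\ge m/2$.
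Fix an outcome in both events and put equal weights on $(h_i)_{i\in J}$.
Every irreducible representation in $\mathcal F_t$ occurs in some $g^{\otimes q}$ with $q\le t$, so~\eqref{eq:irreps} gives error $O_t(1/m)$. \qed
\end{proof}

Thus the best error decreases as $1/m$ until $m$ has order $d^{2\lfloor t/2\rfloor}$, and a further constant factor in $m$ brings it to zero.

\subsection{Gauge symmetries}
We now let a group act independently at each of $N$ sites.
The main step is to simulate $t$-wise independence over an arbitrary alphabet.
We use words that are constant on intervals, in the manner of Alon's decomposition of complete hypergraphs~\cite{alon}.

\begin{lemma}\label{lem:indep}
Let $\pi$ be a signed measure of total mass one on a finite set $\Sigma$.
There is a signed measure on $\Sigma^N$ with at most $(2N+1)^r|\Sigma|^{2r+1}$ atoms whose marginal on any $j\le t$ coordinates is $\pi^{\otimes j}$.
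\end{lemma}
\begin{proof}
A set $D\subset[N-1]$ divides $[N]$ into intervals, by cutting between $b$ and $b+1$ for each $b\in D$.
Let $\pi_D$ be the image of $\pi^{\otimes(|D|+1)}$ under the map that repeats one symbol along each interval.

Consider the commutative algebra generated by $C_1,\dots,C_{N-1}$, subject to $C_b^2=C_b$.
Its basis consists of the products $C_D=\prod_{b\in D}C_b$.
With $C_0=C_N=1$, define
\[
R=\sum_{b=1}^NC_b(1-C_{b-1}),\qquad\prod_{i=1}^r\Big(1-\frac Ri\Big)=\sum_De_DC_D,\qquad\nu=\sum_De_D\pi_D.
\]
At most $(2N+1)^r$ coefficients $e_D$ are nonzero, and each such $D$ has at most $2r$ elements.
This gives the bound on the support of $\nu$.

Fix coordinates $i_1<\dots<i_j$, with $1\le j\le t$.
Since $\pi$ has mass one, the marginal of $\pi_D$ is the measure $\pi_{D'}$ on $\Sigma^j$, where $a\in D'$ if and only if $D$ meets $[i_a,i_{a+1})$.
Write $c_1,\dots,c_{j-1}$ for the generators of the corresponding algebra, and put $c_0=c_j=1$.
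The linear map $C_D\mapsto c_{D'}$ is an algebra homomorphism.
If $b\notin\{i_1,\dots,i_j\}$, then $C_{b-1}$ and $C_b$ have the same idempotent image.
Hence
\[
R\longmapsto\sum_{a=1}^jc_a(1-c_{a-1}).
\]
As a function of $(c_1,\dots,c_{j-1})\in\{0,1\}^{j-1}$, this sum counts the maximal runs of zeros.
It is at most $\lfloor j/2\rfloor\le r$, and it vanishes only at the all-ones vector.
Therefore $\prod_{i=1}^r(1-R/i)$ maps to $c_1\cdots c_{j-1}$, and the marginal of $\nu$ is $\pi^{\otimes j}$. \qed
\end{proof}

\begin{theorem}\label{thm:gauge}
Let $H\subset O(k)$ be a nontrivial compact group, and let $G=H^N$ act block-diagonally on $\R^{kN}$, with $N\ge t$.
For every $n\ge1$,
\[
\binom Nr\le\AC(G,t,0)=O_{t,k}(N^r).
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:cara} gives a $t$-design $\pi$ on $H$ with at most $\binom{k^2+t}{t}$ atoms.
A monomial of degree at most $t$ involves at most $t$ sites.
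So Lemma~\ref{lem:indep} turns $\pi$ into a signed $t$-design on $G$ of the required size.

For the lower bound, choose $a,b\in\R^k$ such that $a^\top h^{-1}b$ is not constant on $H$.
Let $\psi(h)$ be this function minus its mean.
For $r$-subsets $J\subset[N]$, the functions $\psi_J(g)=\prod_{i\in J}\psi(g_i)$ are nonzero and orthogonal in $L^2(G)$.
If the first column of $X$ is $(b,\dots,b)$, each product $\psi_J\psi_{J'}$ has the form $f(g^{-1}X)$ with $f\in\mathcal F_t$.
An exact scheme of size $m$ therefore writes their Gram matrix as a sum of $m$ matrices of rank at most one.
Hence $m\ge\binom Nr$. \qed
\end{proof}

\subsection{Permutations}
Sign changes do not normalize the group $S_d$ of permutation matrices, so Theorem~\ref{thm:extra} does not apply to it.
Instead we move many small blocks in parallel, using Lemma~\ref{lem:indep}.

\begin{theorem}\label{thm:perm}
For $d\ge t$ and $n\ge1$,
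\[
\binom dt\le\AC(S_d,t,0)=O_t\big(d^{\lfloor3t/2\rfloor}\big).
\]
\end{theorem}
\begin{proof}
The symmetrization of $X_{11}\cdots X_{t1}$ has $\binom dt$ monomials, and each permutation supplies only one. This proves the lower bound.

For the upper bound, identify signed measures on $S_d$ with elements of its group algebra.
Write $\alpha\equiv\alpha'$ if they give the same mass to every event defined by at most $t$ constraints $\sigma(x)=y$.
We need an element of small support that is equivalent to the uniform measure $u$.

\emph{Step 1: antisymmetrizers.}
A \emph{family} $F$ is a collection, possibly empty, of disjoint subsets of $[d]$ of size at least two.
Its type $\lambda$ is the multiset of their sizes, and its rank is $\|\lambda\|=\sum_{A\in F}(|A|-1)$. Put
\[
a_F=\prod_{A\in F}\ \sum_{\sigma\in S_A}\operatorname{sgn}(\sigma)\sigma,\qquad Z_\lambda=\sum_{F\text{ of type }\lambda}a_F.
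\]
If $F$ has rank greater than $t$, then $a_F\equiv0$.
Indeed, given at most $t$ constraints, some $A\in F$ contains two points whose images are unconstrained.
Right multiplication by their transposition preserves the event and negates $a_F$.

Each $Z_\lambda$ is central.
Up to sign, it is the sum of the permutations whose nontrivial cycles have lengths $\lambda$, plus a combination of permutations with more cycles.
By induction on the rank, the $Z_\lambda$ span the center. Hence
\[
u\equiv\sum_{\|\lambda\|\le t}b_\lambda Z_\lambda
\]
for some real numbers $b_\lambda$.

\emph{Step 2: partitions into small blocks.}
Identify $[d]$ with a subset of $\mathbb F_2^h$, where $2^h<2d$.
Let $\mathcal W$ be the set of linear subspaces of dimension at most $t$, so that $|\mathcal W|\le(2d)^t$.
By downward induction on the dimension, choose numbers $\gamma_W$ with
\[
\sum_{W\in\mathcal W,\ W\supset U}\gamma_W=1\qquad\text{for all }U\in\mathcal W.
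\]
Let $Z_{\lambda,W}$ be the sum of $a_F$ over the families of type $\lambda$ in which each set lies in a coset of $W$.
This condition says that $W$ contains the span of all differences $x-y$ with $x,y$ in a common set of $F$.
That span has dimension at most $\|\lambda\|$. Consequently
\begin{equation}\label{eq:cosets}
u\equiv\sum_{W\in\mathcal W}\gamma_W\sum_{\|\lambda\|\le t}b_\lambda Z_{\lambda,W}.
\end{equation}

\emph{Step 3: limited independence across blocks.}
Fix $W$. Its cosets divide $[d]$ into $N\le d$ nonempty blocks $V_1,\dots,V_N$, each of size at most $2^t$.
For $z=(z_2,\dots,z_{t+1})\in\R^t$, and with $z_\ell=0$ for $\ell>t+1$, put
\[
\phi_V(z)=\sum_{F\text{ a family in }V}\Big(\prod_{A\in F}z_{|A|}\Big)a_F.
\]
This signed measure on $S_V$ has mass one, because $a_F$ has mass zero unless $F$ is empty.
By Step 1,
\begin{equation}\label{eq:gen}
\prod_{i=1}^N\phi_{V_i}(z)\equiv\sum_{\|\lambda\|\le t}\Big(\prod_{\ell\in\lambda}z_\ell\Big)Z_{\lambda,W}.
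\end{equation}
The right side has degree at most $t$ in $z$, and distinct types give distinct monomials.
So the inner sum in~\eqref{eq:cosets} is a linear combination of its values at the points $z\in\{0,\dots,t\}^t$.

For each such $z$, apply Lemma~\ref{lem:indep} with $\Sigma=\prod_{\ell=1}^{2^t}S_\ell$ and $\pi=\bigotimes_\ell\phi_{[\ell]}(z)$.
Convert a word into a permutation by letting the component $\ell=|V_i|$ of its $i$-th symbol act on $V_i$, under a fixed ordering of $V_i$.
Any $t$ constraints depend on at most $t$ symbols.
Hence the left side of~\eqref{eq:gen} is equivalent to an element with $O_t(d^r)$ atoms.
Summing over $z$ and $W$ gives a signed $t$-design of size $O_t(d^{t+r})$. \qed
\end{proof}

\section{Related works}
Averaging complexity was introduced in~\cite{tw}, and sparse random averaging is studied further in~\cite{tw2,twj}.
Frame averaging~\cite{puny,dym} lets the transformations depend on the input, so our lower bounds do not apply to it.

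The closest results on exact averaging come from design theory.
\begin{itemize}
\item Roy and Scott~\cite{roy} bound the least size of a positively weighted unitary $k$-design between orders $d^{2k}$ and $d^{4k}$.
\item For $t$-wise uniform permutations, distributions with support of order $d^{2t}$ exist; see Alon and Lovett~\cite{alonlovett}. Unweighted families of size $d^{O(t)}$ exist by~\cite{klp}.
\item The lower bound of Theorem~\ref{thm:gauge} is the rank argument of Alon, Babai and Itai~\cite{abi}. They match it for uniform bits with BCH codes. Lemma~\ref{lem:indep} matches it for every fixed alphabet and marginal, using signed weights.
\item On spheres, cubature formulas of optimal order in the dimension are known~\cite{kuperberg,dillon}. Thinning a symmetric formula by a combinatorial design, as in Theorem~\ref{thm:exact}, goes back to~\cite{victoir,kuperberg}.
\end{itemize}
Special groups give smaller designs at low degree; an example is the sharply $3$-transitive action of $PGL_2$.
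For general $t$, we know of no earlier bound on the orthogonal, unitary or symmetric groups with exponent $(2-c)t$ for a constant $c>0$, even with signed weights.

The $1/m$ behavior of random averages is familiar from quantum and tensor product expanders~\cite{hastings,pisier}.
The new part of Theorem~\ref{thm:all} is the point at which the error reaches zero.
The rational dependence of Haar moments on the dimension is also exploited in~\cite{chen}, where it serves to bound norms of random matrices.

\section{Conclusion and Discussion}
We determined the order of the averaging complexity of fixed-degree models under rotations, at every error level.
We also determined its order for exact unitary, signed-permutation and gauge symmetry.
In each of these cases the rank bound is sharp up to a constant factor.
Any lower bound of higher order for positively weighted designs must therefore use positivity.

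\subsection{Future works}
Three questions are not settled by our arguments.
\begin{itemize}
\item For permutations, the exponent lies between $t$ and $\lfloor3t/2\rfloor$.
\item The coefficients $\lambda_N$ in~\eqref{eq:extra} have both signs and grow as $d^s$. The resulting schemes can amplify components of a model above degree $t$. We do not know whether the same size is possible with nonnegative weights, or with bounded $\sum_g|w_g|$.
\item The lower bound for rotations uses $2\lfloor t/2\rfloor$ input points. With fewer points the cost may be smaller.
\end{itemize}

\end{document}
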